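# Under ETH, Single-Guard Security Games with Interdependent Types Have No Constant-Factor Fixed-Parameter Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

De Nittis, Marchesi and Gatti find an optimal commitment against $k$ non-interacting followers with $m$ actions by solving $O(m^k)$ linear programs, and approximate it within a factor $1/k$ in polynomial time. Their motivating example is a security game with one guard, but their hard instances are not security games. We study how far these algorithms can be improved on single-guard games, with payoffs encoded in binary, when the guard's payoffs may depend on the attacker. Under the Exponential Time Hypothesis (ETH), no algorithm running in time $f(k)\cdot\mathrm{poly}$ achieves any constant approximation factor, for any function $f$. This holds for optimistic and for pessimistic followers, even if the attackers' payoffs on capture are arbitrarily close to zero. If those payoffs are exactly zero, as in the motivating example, we give a randomized fixed-parameter approximation scheme for the optimistic case.

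## 1 Introduction

Security is the main application of leadership games. A guard commits to a random choice of the target to protect, and each attacker observes this commitment before choosing where to strike. These games are highly structured, since the payoff of an attack depends on a single probability. In applications the number of attackers is also small compared with the number of targets. One may therefore hope for good commitments at a cost that is exponential only in the number of attackers. We show that, under ETH, this is impossible.

**Related works.** With one follower, the optimistic and pessimistic problems are polynomial (Conitzer and Sandholm 2006; von Stengel and Zamir 2010). With many follower types, the optimistic problem is hard to approximate in polynomial time (Letchford, Conitzer and Munagala 2009).

De Nittis, Marchesi and Gatti (2018) study one-level tree polymatrix games (OLTPGs), in which $k$ followers interact only with the leader. They also study star polymatrix games (SPGs), in which the leader has the same payoffs against every follower. The two classes correspond to Bayesian games with interdependent and independent types. They give the algorithms recalled in the abstract and prove Poly-APX-completeness for both classes. Their reduction needs a growing number of followers and does not use security payoffs.

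For security games (Kiekintveld et al. 2009), the closest lower bound we know is due to Li, Conitzer and Korzhyk (2016). They prove strong NP-hardness of exact optimization, using many guards and a growing number of types. Their result does not exclude an exact algorithm with running time $f(k)\cdot\mathrm{poly}$. Brown et al. (2012) let the defender's payoffs depend on the attacker, and use integer programs and heuristics to meet a payoff threshold against each attacker.

Several of our tools come from other areas. The constraint systems we use are parametric mean-payoff games (Akian, Gaubert and Guterman 2012; Gaubert and Sergeev 2013). Splitting an instance into blocks to obtain parameterized bounds is standard (Pătraşcu and Williams 2010). Codes and hash functions have been used to create gaps in other parameterized problems (Karthik, Laekhanukit and Manurangsi 2019; Guruswami and Ren 2026).

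**Original contributions.** We consider one guard, $k$ attackers and interdependent types. Let $N$ be the input length.

First, we show that deciding whether the guard can secure a given payoff against every attacker is NP-hard, and W[1]-hard in $k$. Under ETH it has no $f(k)N^{o(k)}$ algorithm. Hence the exponent of the enumeration algorithm is optimal up to a constant factor on security games.

Our main result is that approximation does not help. Under ETH, no $f(k)N^{O(1)}$ algorithm achieves a constant factor, under either tie-breaking rule. The reduction hides a solution of Subset Sum in the digits of one coverage probability. Each attacker sees only a short hash of each digit, yet any constant fraction of the attackers decodes and checks the whole solution.

Finally, we locate the source of the hardness. If each attacker's payoff on capture is the same at all targets, the optimistic problem has a $(1-\varepsilon)$-approximation in expected time $(k/\varepsilon)^{O(k)}N^{O(1)}$. Our hard instances violate this condition by an arbitrarily small amount. They rely on very small payoff differences, and the number of attackers in the main theorem is a very large constant.

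## 2 Problem Formulation

**Definition 1.** A *security OLTPG* has a leader, attackers $p\in[k]=\{1,\dots,k\}$, and $m\ge2$ targets. The leader commits to a probability vector $x$ over the targets. If $p$ attacks $t$, then $p$ receives $A_{p,t}(x_t)$ and the leader receives $D_{p,t}(x_t)$. Both functions are affine, with rational coefficients encoded in binary. The function $A_{p,t}$ is strictly decreasing. The function $D_{p,t}$ is strictly increasing and nonnegative on $[0,1]$. The game is a *security SPG* if $D_{p,t}$ does not depend on $p$.

We call $A_{p,t}(0)$ a *reward* and $A_{p,t}(1)$ a *penalty*. In Example 1 of De Nittis, Marchesi and Gatti (2018), all penalties are zero.

Let $\mathrm{BR}_p(x)=\arg\max_t A_{p,t}(x_t)$. The leader's optimistic and pessimistic utilities are
$$U^+(x)=\sum_p\max_{t\in \mathrm{BR}_p(x)}D_{p,t}(x_t),\qquad U^-(x)=\sum_p\min_{t\in \mathrm{BR}_p(x)}D_{p,t}(x_t).$$
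Write $\mathrm{val}^\pm=\sup_xU^\pm(x)$. An optimistic or pessimistic *$\delta$-approximation* is a strategy with $U^\pm(x)\ge\delta\,\mathrm{val}^\pm$.

A game is *defensible* if some $x$ gives the leader at least $1$ from every best response of every attacker. In that case $\mathrm{val}^+\ge\mathrm{val}^-\ge k$.

We use two known results.

* **Subset Sum under ETH.** There is $c_0>0$ such that Subset Sum with $n$ items cannot be solved in time $2^{c_0n}$ times a polynomial in the input length. This follows from the sparsification lemma (Impagliazzo, Paturi and Zane 2001) and the textbook reduction from 3-SAT.
* **The multidimensional Szemerédi theorem** (Furstenberg and Katznelson 1978). Fix a finite $P\subset\mathbb Z^e$ and $\rho>0$. For all sufficiently large $M$, every subset of $[M]^e$ of density at least $\rho$ contains $a+\tau P$ for some $a\in\mathbb Z^e$ and some integer $\tau\ge1$.

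Both of our reductions pass through the following problem.

**Definition 2.** A *parametric system* is a directed graph without loops or parallel arcs. Each arc $(p,q)$ has an integer *slope* $\lambda_{pq}$. Each vertex $p$ has its own finite nonempty set $O_p$ of *options*, and each $o\in O_p$ gives an integer *weight* $w_{pq}(o)$ to every arc leaving $p$. A vertex set $S$ is *satisfiable* if there are options $o_p$, real potentials $g_p$, and one real number $\theta$ such that
$$g_p\ge g_q+w_{pq}(o_p)+\lambda_{pq}\theta\qquad\text{for every arc $(p,q)$ within }S.\tag{1}$$

**Lemma 1.** *Fix a rational $\beta\in(0,1/4]$. A parametric system with $k$ vertices can be mapped in polynomial time to a security OLTPG with $k$ attackers and $m=1+\sum_p|O_p|$ targets. The rewards lie in $[1/2,5/4]$, the penalties lie in $[-\beta,\beta]$, and:*

1. *if the whole vertex set is satisfiable, the game is defensible;*
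2. *if every satisfiable set has at most $\sigma$ vertices, then $\mathrm{val}^+\le\sigma+1/2$.*

**Proof.** Let the integer $W\ge1$ bound all absolute weights and slopes. Put $H=2k^2W^2$ and $\gamma=1/(2H)$. For fixed options and $\theta$, potentials exist exactly when every simple cycle $Z$ satisfies $w(Z)+\lambda(Z)\theta\le0$. The sums $w(Z)$ and $\lambda(Z)$ are integers of absolute value at most $kW$. This has two consequences.

First, a satisfiable set has a solution with $|\theta|\le H$ and all $g_p\in[0,H]$. Take $\theta$ to be an endpoint of the feasible interval, or $0$ if it has none, so that $|\theta|\le kW$. Let $g_p$ be the length of a longest path from $p$, allowing the empty path.

Second, if (1) holds on $S$ up to additive error $\gamma$, then $S$ is satisfiable. Indeed, every cycle has $w(Z)+\lambda(Z)\theta\le k\gamma$. If $\lambda(Z)=0$, integrality gives $w(Z)\le0$. If $\lambda(Z)>0>\lambda(Z')$, then
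$$|\lambda(Z')|\,w(Z)+\lambda(Z)\,w(Z')\le 2k^2W\gamma<1,$$
so this integer is at most $0$. Thus no lower bound that a cycle imposes on $\theta$ exceeds an upper bound that a cycle imposes.

*Mapping.* Add every missing arc, with slope $0$ and weight $-H$. The bounded solutions above remain solutions. Set
$$\mu=\frac1{4m},\qquad\Gamma=\frac{4H}{\mu},\qquad Q=3W\Gamma,\qquad\epsilon=\frac{\beta\gamma}{Q^2},\qquad\vartheta(x)=\Gamma(x-\mu).$$
Then $H\le Q$, $\epsilon Q\le\min\{\beta,\mu/4\}$, and $W\Gamma\epsilon Q<\gamma/2$.

There is one target for each option, and one extra target $t_0$. For $o\in O_p$ and $q\ne p$, define
$$A_{p,o}(x)=1-x,\qquad A_{q,o}(x)=1-x+\epsilon\big[w_{pq}(o)+\lambda_{pq}\vartheta(x)-\gamma/2\big].$$
Every attacker has $A_{p,t_0}(x)=(1-x)/2$. The bracket has absolute value at most $Q$ on $[0,1]$. Hence rewards and penalties lie in the stated ranges, and all these functions are strictly decreasing. Let $D_{p,t}(x)=1+x/(2k)$ if $t\in O_p$, and $D_{p,t}(x)=x/(2k)$ otherwise.

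*Part 1.* Take a bounded solution and set
$$x_{o_p}=\mu+\theta/\Gamma+\epsilon g_p\in[3\mu/4,\,3\mu/2].$$
Give probability $2\mu$ to every unchosen option, and the remaining probability to $t_0$.

Attacker $q$ gets at least $1-3\mu/2$ at $o_q$. She gets at most $1-7\mu/4$ at an unchosen option, and at most $1/2$ at $t_0$. For $p\neq q$, her payoff at $o_q$ exceeds her payoff at $o_p$ by
$$\epsilon\big[g_p-g_q-w_{pq}(o_p)-\lambda_{pq}\theta-\lambda_{pq}\Gamma\epsilon g_p+\gamma/2\big]>0.$$
So $o_q$ is her unique best response, and the game is defensible.

*Part 2.* Given $x$, let $S$ consist of the attackers $p$ that have a best response $o_p\in O_p$. Then $U^+(x)\le|S|+1/2$. Put $g_p=x_{o_p}/\epsilon$. For distinct $p,q\in S$, attacker $q$ weakly prefers $o_q$ to $o_p$, which means
$$g_p\ge g_q+w_{pq}(o_p)+\lambda_{pq}\vartheta(x_{o_p})-\gamma/2.$$
Using this in both directions gives $|x_{o_p}-x_{o_q}|\le\epsilon Q$. Fix $p_0\in S$ and put $\theta=\vartheta(x_{o_{p_0}})$. Replacing $\vartheta(x_{o_p})$ by $\theta$ changes the right side by at most $W\Gamma\epsilon Q<\gamma/2$. Hence (1) holds up to error $\gamma$, and $S$ is satisfiable. $\square$

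## 3 Finding an Exact Equilibrium

We begin with a short reduction, which shows how the single parameter $\theta$ can carry a whole solution.

**Theorem 2.** *Distinguishing defensible security OLTPGs from those with $\mathrm{val}^+\le k-1/2$ is NP-hard, and W[1]-hard with parameter $k$. Under ETH, it cannot be done in time $f(k)N^{o(k)}$.*

**Proof.** We reduce from $r$-SUM. Given integers $a_{i,j}$ for $i\in[r]$ and $j\in[\ell]$, the question is whether $\sum_i a_{i,j_i}=0$ for some $j_1,\dots,j_r$. This problem contains Subset Sum and is W[1]-hard in $r$ (see Abboud, Lewi and Williams 2014). Splitting $n$ Subset Sum items into $r$ groups gives $\ell=2^{\lceil n/r\rceil}$, so ETH excludes time $f(r)N^{o(r)}$.

*A gadget.* Let $E_1,\dots,E_r$ be finite sets of integers, and put $b_i=\sum_{j>i}\max_{d\in E_j}|d|$. Assume that distinct elements of $E_i$ differ by more than $6b_i$.

The gadget has a root, whose potential we normalize to $0$, and vertices with potentials $g_i^+,g_i^-$ for $0\le i\le r$. Arcs to and from the root impose
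$$g_0^+\ge\theta,\qquad g_0^-\ge-\theta,\qquad g_i^\pm\le b_i\quad(i\ge1).$$
For $i\ge1$, the two vertices at level $i$ choose options $d,d'\in E_i$, respectively. Their arcs impose
$$g_i^+\ge g_{i-1}^+-d,\qquad g_i^+\ge g_{i-1}^-+d-2b_i,$$
$$g_i^-\ge g_{i-1}^-+d',\qquad g_i^-\ge g_{i-1}^+-d'-2b_i.$$

We claim that the gadget has a solution at $\theta$ exactly when $\theta\in E_1+\dots+E_r$. If $\theta=\sum_i d_i$ with $d_i\in E_i$, choose $d=d'=d_i$ and $g_i^\pm=\pm\sum_{j>i}d_j$.

Conversely, suppose that $g_{i-1}^\pm\ge\pm\rho$, as holds for $i=1$ with $\rho=\theta$. The four inequalities and $g_i^\pm\le b_i$ give $|d-\rho|\le3b_i$ and $|d'-\rho|\le 3b_i$. So $d=d'$ and $g_i^\pm\ge\pm(\rho-d)$. We continue with $\rho-d$ in place of $\rho$. Since $b_r=0$, the final remainder is zero. This proves the claim.

*Mapping.* Let $B=30r\ell\max\{1,\max_{i,j}|a_{i,j}|\}$. Take two disjoint gadgets, for the sets
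$$E_i=\{jB^{r+1-i}:j\in[\ell]\},\qquad E_i'=\{jB^{r+1-i}+a_{i,j}:j\in[\ell]\}.$$
In both gadgets $b_i\le4\ell B^{r-i}$, while distinct elements at level $i$ differ by more than $24\ell B^{r-i}$. Apply Lemma 1, with $k=4r+6$.

*YES-instance.* If $\sum_i a_{i,j_i}=0$, both gadgets have solutions at $\theta=\sum_i j_iB^{r+1-i}$. So the game is defensible.

*NO-instance.* A common $\theta$ would make some sum $\sum_i a_{i,j_i}$ a multiple of $B$. Its absolute value is less than $B$, so it would be zero. Thus the whole system is not satisfiable, and $\mathrm{val}^+\le k-1/2$. $\square$

## 4 Approximating an Equilibrium

The previous reduction loses only one attacker in a NO-instance. We now prove a gap of any constant size.

**Theorem 3.** *Assume ETH. For every $\delta\in(0,1)$ and $\alpha\ge1$ there is $k$ such that no $O(N^\alpha)$-time algorithm distinguishes, among security OLTPGs with $k$ attackers, the defensible games from those with $\mathrm{val}^+<\delta k$. For any fixed $\beta>0$, this holds with rewards in $[1/2,5/4]$ and penalties in $[-\beta,\beta]$.*

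*Consequently, for every function $f$, no $f(k)N^{O(1)}$-time algorithm finds an optimistic or pessimistic $\delta$-approximation.*

We first build a gadget that decodes one digit. All its inequalities are tight in every intended solution. This will let the same vertices decode arbitrarily many digits.

Fix integers $s>35$ and $b$ with $2^b>s$. The *digits* are $\mathcal D=[2^b]$. In $\mathbb R^{\mathcal D}$, let $e_d$ be the unit vectors, let $\mathbf 1$ be the all-ones vector, and define $X$ by $X(d)=d$.

A *colouring* is a map $h:\mathcal D\to[s]$. Let $V_h$ be the group of integer vectors that are constant on each colour class. For $\xi\in\mathbb R^{\mathcal D}$, let $h\xi\in\mathbb R^s$ list the sums of $\xi$ over the classes. A set $I$ of colourings is *dense* if it contains more than a fraction $35/s$ of all colourings.

The *one-digit system* is an infinite parametric system with vertices $(z,h)$, where $z\in\mathbb Z^{\mathcal D}$ and $h$ is a colouring. The options of $(z,h)$ are the nonempty colour classes of $h$. There is an arc from $(z,h)$ to a different vertex $(z',h')$ whenever
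$$z-z'=v+\lambda X,\qquad v\in V_h,\quad\lambda\in\mathbb Z.$$
This representation is unique, because $h$ gives two digits the same colour. The arc has slope $\lambda$, and it has weight $v(d)$ when the class of $d$ is chosen.

Each digit $d$ gives a solution in which every arc is tight: take $\theta=d$ and $g_{(z,h)}=z(d)$, and let all vertices choose the class of $d$. Call a vertex set *rigid* if, in every solution on it, $\theta$ is a digit and every vertex chooses the class of $\theta$. Our goal is a finite rigid set that uses only colourings from a given dense set.

**Lemma 4.** *Let $I$ be dense, $\xi\in\mathbb R^{\mathcal D}$, and $1\le j<2^b$.*

1. *If $|\operatorname{supp}\xi|\le3$, some $h\in I$ is injective on $\operatorname{supp}\xi\cup\{j,j+1\}$.*
2. *If $|\operatorname{supp}\xi|\ge4$, some $h\in I$ has $|\operatorname{supp}h\xi|\ge4$ and $h(j)\ne h(j+1)$.*

*In particular, the groups $V_h$ with $h\in I$ span $\mathbb Q^{\mathcal D}$.*

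**Proof.** It suffices to show that a uniformly random colouring fails with probability at most $35/s$. In part 1, this probability is at most $\binom52/s$.

For part 2, set aside four points of the support and colour the other digits first. If at least eight partial class sums are nonzero, at least four remain nonzero at the end. Otherwise, except with probability at most $(4\cdot7+6)/s$, the four points receive distinct colours whose partial sums are zero. The event $h(j)=h(j+1)$ adds $1/s$.

Thus every $\xi\neq0$ has $h\xi\ne0$ for some $h\in I$. No nonzero vector is orthogonal to all these $V_h$, which proves the last statement. $\square$

We cover $\mathbb R\setminus\mathcal D$ by sets $J_1,\dots,J_{2^b-1}$. Start with $J_j=(j,j+1)$, then add $(-\infty,1)$ to the first set and $(2^b,\infty)$ to the last. Define
$$\omega_\theta=(j+1-\theta)e_j+(\theta-j)e_{j+1}\quad(\theta\in J_j),\qquad\omega_d=e_d\quad(d\in\mathcal D).$$
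For every real $\theta$ we have $\langle\mathbf 1,\omega_\theta\rangle=1$ and $\langle X,\omega_\theta\rangle=\theta$.

A *$j$-test* is a colouring $h$ together with a finite set $E\subset V_h$ such that:

* **(T1)** if $h(d)\ne h(d')$, some $v\in E$ has $v(d)>v(d')$;
* **(T2)** for all $d\in\mathcal D$ and $\theta\in J_j$, some $v\in E$ has $v(d)>\langle v,\omega_\theta\rangle$.

Let $L$ be the orthogonal complement of $\{\mathbf 1,X\}$. The next lemma says that a test fits inside any open half-space whose normal lies in $L$.

**Lemma 5.** *Let $I$ be dense, $0\ne\xi\in L$, and $1\le j<2^b$. There is a $j$-test $(h,E)$ with $h\in I$ and $\langle v,\xi\rangle>0$ for all $v\in E$.*

**Proof.** Since $\xi$ is orthogonal to $\mathbf 1$ and $X$, its support has at least three points. Take $h$ from Lemma 4, so that $|\operatorname{supp}h\xi|\ge3$. Let $\chi_a$ be the indicator of colour class $a$. Put into $E$ all vectors
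$$M_0\operatorname{sign}\big((h\xi)_a\big)\chi_a\pm\chi_{a'},\qquad a\in\operatorname{supp}h\xi,\quad a'\in[s],$$
where the integer $M_0$ is large enough that all have positive inner product with $\xi$.

Suppose that a vector $u$ satisfies $0<|\operatorname{supp}hu|<|\operatorname{supp}h\xi|$. Choosing $a\notin\operatorname{supp}hu$ and $a'\in\operatorname{supp}hu$ gives some $v\in E$ with $\langle v,u\rangle>0$. Taking $u=e_d-e_{d'}$ proves (T1).

If $|\operatorname{supp}\xi|\ge4$, taking $u=e_d-\omega_\theta$ proves (T2). Indeed, $hu$ has at most three nonzero entries. It is nonzero because $h\omega_\theta$ has two nonzero entries and $he_d$ has one.

If $|\operatorname{supp}\xi|=3$, we add two vectors to $E$. Choose $d_0\in\operatorname{supp}\xi\setminus\{j,j+1\}$ and put $v_1=\operatorname{sign}(\xi(d_0))\chi_{h(d_0)}$. Let $v_0\in V_h$ take values in $\mathcal D$ and agree with $X$ on $\operatorname{supp}\xi\cup\{j,j+1\}$. This is possible because $h$ is injective there. For $\theta\in J_j$,
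$$\langle v_0,\xi\rangle=0,\qquad\langle v_1,\xi\rangle>0,\qquad\langle v_0,\omega_\theta\rangle=\theta,\qquad\langle v_1,\omega_\theta\rangle=0.$$
Add $v_1\pm2v_0$ to $E$. Both have positive inner product with $\xi$. For one of them,
$$v(d)-\langle v,\omega_\theta\rangle=v_1(d)+2|v_0(d)-\theta|.$$
If $v_1(d)=0$, this is positive because $\theta$ is not a digit. Otherwise $v_0(d)=d_0$ and $|d_0-\theta|\ge1$, so it is at least $1$. This proves (T2). $\square$

**Lemma 6.** *For every dense $I$ there is a finite rigid set $K_I$ with $\{0\}\times I\subseteq K_I\subset\mathbb Z^{\mathcal D}\times I$.*

**Proof.** We take the lattice points of a large ball and apply a minimum principle. Lemma 5 supplies tests that point inward at the boundary.

*The ball.* Let $\pi$ be the orthogonal projection onto $L$, and write $\|z\|=|\pi z|_2$. Let $\Lambda$ be the group generated by $X$ and the $V_h$ with $h\in I$. Each coset of $\mathbb Z\mathbf 1+\mathbb ZX$ in $\Lambda$ has exactly one representative that vanishes at digits $1$ and $2$. Let $\Lambda_0$ be the set of these representatives, and write $z\ominus v$ for the representative of $z-v$. Every $\|\cdot\|$-ball contains finitely many points of $\Lambda_0$.

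By Lemma 5 and compactness, there are a finite family $\mathcal T$ of tests with colourings in $I$ and a number $\eta>0$ with the following property. For every unit vector $\xi\in L$ and every $j$, some $j$-test in $\mathcal T$ has $\langle v,\xi\rangle\ge\eta$ for all its vectors. With $\xi=\pi z/\|z\|$, these vectors satisfy
$$\|z\ominus v\|^2\le\|z\|^2-2\eta\|z\|+\|v\|^2.$$
So there is $R_0\ge0$ such that they all strictly decrease the norm whenever $\|z\|>R_0$.

For each of the finitely many $z\in\Lambda_0$ with $\|z\|\le R_0$, fix a walk from $z$ to $0$ with steps $z'\mapsto z'\ominus(\pm\chi)$, where $\chi$ is a class indicator of a colouring in $I$. Such a walk exists by the definition of $\Lambda$. Let $C=\{z\in\Lambda_0:\|z\|\le R\}$. Choose $R$ so large that $C$ contains every point $z'$ of these walks, and also $z'\ominus v$ whenever $v$ is such an indicator or a vector of a test in $\mathcal T$.

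Call $(z,h)\in C\times I$ *pinned* if, whenever $h(d)\ne h(d')$, some $v\in V_h$ has $z\ominus v\in C$ and $v(d)>v(d')$. Write $z\to z'$ if $z'=z\ominus v\in C$ for some pinned $(z,h)$ and some $v\in V_h$. We have three properties.

1. For each $z\in C$ and each $j$, some $j$-test $(h,E)\in\mathcal T$ has $z\ominus v\in C$ for all $v\in E$. This follows from the decrease in norm if $\|z\|>R_0$, and from the choice of $R$ otherwise. By (T1), this $(z,h)$ is pinned.
2. At every point of the fixed walks, including $0$, all $h\in I$ are pinned. The class indicators witness this.
3. From every $z\in C$ one can reach $0$ along $\to$. Decrease the norm until it is at most $R_0$, then follow a fixed walk.

Let $C_0$ be the set of points reachable from $0$. It is closed under $\to$ and strongly connected. Let $K_I$ consist of the pinned pairs $(z,h)$ with $z\in C_0$. It contains $\{0\}\times I$ and at least one vertex over each point of $C_0$.

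*Rigidity.* Consider a solution on $K_I$. Vertices with the same $z$ are joined in both directions by arcs of zero weight and slope, so they have the same potential $g(z)$. Put $\hat g(z)=g(z)-\langle z,\omega_\theta\rangle$.

Suppose $(z,h)\in K_I$ chooses the class of $d$. For every $v\in V_h$ with $z\ominus v\in C$, we have
$$\hat g(z)\ge\hat g(z\ominus v)+v(d)-\langle v,\omega_\theta\rangle.\tag{2}$$
To see this, write $z-(z\ominus v)=v+a\mathbf 1+\lambda X$. The corresponding arc has weight $v(d)+a$ and slope $\lambda$, and the terms $a+\lambda\theta$ cancel on passing to $\hat g$. If $z\ominus v=z$, then $v$ is constant and (2) is trivial.

Let $z$ minimize $\hat g$ on $C_0$. If $\theta\in J_j$, property 1 and (T2) give a $v$ for which (2) contradicts minimality. Hence $\theta$ is a digit, and $\langle v,\omega_\theta\rangle=v(\theta)$.

If a pinned $(z,h)$ chose a class other than that of $\theta$, then (2) would again contradict minimality. So all vertices of $K_I$ over $z$ choose the class of $\theta$. Now (2) shows that every successor of $z$ also minimizes $\hat g$. By strong connectivity, the argument applies at every point of $C_0$. $\square$

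**Proof of Theorem 3.** Fix an integer $s>140/\delta$. The constant $b$, with $2^b>s$, is chosen at the end. Identify the digits with the strings in $\{0,1\}^b$. Let $Y_l(d)$ be the $l$-th bit of $d$, and put $Y=(Y_1,\dots,Y_b)\in(\mathbb Z^{\mathcal D})^b$.

*Constants.* Fix a dense $I$. By the spanning statement in Lemma 4, there is a sequence
$$0=y^0,\ y^1,\ \dots,\ y^\ell=\kappa_IY,$$
where $\kappa_I$ is a positive integer and each $y^j-y^{j-1}$ is a nonzero element of $(V_h)^b$ for some $h\in I$. Define the finite pattern
$$P_I=\{(z,y^j):(z,h)\in K_I\text{ for some }h,\ \ 0\le j\le\ell\}.$$

Take one copy of $K_I$ for each point $y^j$, with a common $\theta$. By rigidity, the options in any solution are the classes of one common digit. For every other choice of options, the linear system in the potentials and $\theta$ is infeasible. By Farkas' lemma, it stays infeasible when each inequality is relaxed by a sufficiently small $\gamma_0>0$. There are finitely many sets $I$ and finitely many choices of options, so one $\gamma_0$ works for all.

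Choose an integer $B\ge2$ with $\|v\|_\infty/(B-1)\le\gamma_0$ for the vector $v$ of every arc within every $K_I$. Let $\nu=s^{2^b}$ be the number of colourings. By the multidimensional Szemerédi theorem, choose $M$ so that every subset of
$$G=[M]^{\mathcal D}\times([M]^{\mathcal D})^b$$
of density at least $\delta\,2^{-\nu}/4$ contains a translated positive integer dilate of each $P_I$. All these constants depend only on $\delta$ and $b$.

*Mapping.* Take a Subset Sum instance with $n$ items and target $a_0$. Pad it with zeros and index the items as $a_{i,l}$, with $i\in[r]$, $l\in[b]$ and $r=\lceil n/b\rceil$. For $\mathbf d\in\mathcal D^r$, $z\in\mathbb Z^{\mathcal D}$ and $y\in(\mathbb Z^{\mathcal D})^b$, define
$$\Phi(z,\mathbf d)=\sum_{i=1}^rB^{r-i}z(d_i),\qquad\Psi(y,\mathbf d)=\sum_{i=1}^r\sum_{l=1}^b a_{i,l}\,y_l(d_i).$$
The instance is solvable exactly when $\Psi(Y,\mathbf d)=a_0$ for some $\mathbf d$.

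The system has a vertex $(z,y,h)$ for each $(z,y)\in G$ and each colouring $h$. Thus $k=|G|\nu$ is a constant. An option of $(z,y,h)$ is a sequence of $r$ nonempty colour classes of $h$, so each vertex has at most $s^r$ options.

There is an arc from $(z,y,h)$ to a different vertex $(z',y',h')$ whenever
$$z-z'=v+\lambda X,\qquad y-y'=u+\kappa Y,$$
with $v\in V_h$, $u\in(V_h)^b$ and $\lambda,\kappa\in\mathbb Z$. These representations are unique, because $X$ and $Y$ distinguish all digits and $h$ does not. The arc has slope $\lambda$ and weight
$$\Phi(v,\mathbf d)+\Psi(u,\mathbf d)+\kappa a_0,$$
where $\mathbf d$ is any sequence of representatives of the chosen classes. The weight does not depend on the representatives. Apply Lemma 1 to this system.

*YES-instance.* Suppose $\Psi(Y,\mathbf d)=a_0$. Let every vertex choose the classes of $\mathbf d$, and set
$$\theta=\Phi(X,\mathbf d),\qquad g_{(z,y,h)}=\Phi(z,\mathbf d)+\Psi(y,\mathbf d).$$
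By linearity, every arc is tight. So the game is defensible.

*NO-instance.* Suppose that a set $S$ of at least $\delta k/2$ vertices is satisfiable. We derive a solution of the Subset Sum instance in three steps.

First, we find a gadget in $S$. For at least a fraction $\delta/4$ of the points $(z,y)\in G$, the set $\{h:(z,y,h)\in S\}$ has density at least $\delta/4>35/s$. Hence one dense set $I$ occurs at a fraction at least $\delta\,2^{-\nu}/4$ of the points. These points contain $(z^*,y^*)+\tau P_I$ for some $\tau\ge1$. Weights and slopes depend linearly on differences of points. After translating and dividing the potentials by $\tau$, we therefore have a solution on the vertices
$$(z,y^j,h),\qquad(z,h)\in K_I,\quad0\le j\le\ell,$$
with arcs given by the same rule.

Second, we decode the digits. Suppose that all these vertices choose the classes of $d_1,\dots,d_{i-1}$ in their first $i-1$ positions. Define
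$$g'_{(z,y,h)}=B^{i-r}\Big(g_{(z,y,h)}-\sum_{i'<i}B^{r-i'}z(d_{i'})\Big),\qquad\theta'=B^{i-r}\Big(\theta-\sum_{i'<i}B^{r-i'}d_{i'}\Big).$$
Consider an arc between two vertices with the same $y$. Since $z(d)-z'(d)=v(d)+\lambda d$ for every digit $d$, the first $i-1$ positions cancel exactly. The positions after $i$ contribute at most $\|v\|_\infty/(B-1)\le\gamma_0$ in absolute value. So $g'$, $\theta'$ and the classes chosen in position $i$ satisfy all the copies of $K_I$ up to error $\gamma_0$. By the choice of $\gamma_0$, these are the classes of one digit $d_i$. By induction, all the vertices choose the classes of one sequence $\mathbf d$.

Third, we check the sum. The vertices $(0,y^j,h)$ are present for all $h\in I$, and for fixed $j$ they share a potential $g_j$. Choose $h\in I$ with $y^j-y^{j-1}\in(V_h)^b$. The two arcs between $(0,y^j,h)$ and $(0,y^{j-1},h)$ give
$$g_j-g_{j-1}=\Psi(y^j-y^{j-1},\mathbf d).$$
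Summing over $j$ gives $g_\ell-g_0=\kappa_I\Psi(Y,\mathbf d)$. The two arcs between $(0,y^\ell,h)$ and $(0,y^0,h)$ give $g_\ell-g_0=\kappa_Ia_0$. Hence $\Psi(Y,\mathbf d)=a_0$, which is impossible in a NO-instance.

So every satisfiable set has fewer than $\delta k/2$ vertices. Since $k\ge s>1/\delta$, Lemma 1 gives $\mathrm{val}^+<\delta k/2+1/2<\delta k$.

*Contradiction.* The size of the game is at most $s^{\lceil n/b\rceil}$ times a polynomial in the length of the Subset Sum instance. An $O(N^\alpha)$-time algorithm would thus solve Subset Sum in time $2^{O(\alpha n\log s/b)}$ times a polynomial, where the constant in the exponent is absolute. Since $s$ depends only on $\delta$, a sufficiently large $b$ contradicts ETH.

Finally, a $\delta$-approximation of either kind has $U^+(x)\ge\delta k$ in a defensible game. Evaluating $U^+$ on it therefore distinguishes the two cases. For fixed $k$, the factor $f(k)$ is a constant, and the last statement follows. $\square$

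The reduction is deterministic, so it also excludes randomized algorithms under randomized ETH.

## 5 Equilibrium Approximation in Restricted Security Games

The games above have penalties that vary with the target, and leader payoffs that vary with the attacker. We show that both features are needed for the gap problem of Theorem 3 to be hard. The first result uses the known connection between mean-payoff games and LP-type problems (Halman 2007).

**Theorem 7.** *Suppose that, for each attacker, the penalty is the same at all targets. Then, for $\varepsilon\in(0,1)$, an optimistic $(1-\varepsilon)$-approximation can be found in expected time $(k/\varepsilon)^{O(k)}N^{O(1)}$.*

**Proof.** Let $\tau$ be the largest optimistic value of the game against a single attacker, which is computable in polynomial time. Each attacker contributes at most $\tau$, and $\mathrm{val}^+\ge\tau$. Try all threshold vectors $(r_p)$ whose entries are multiples of $\varepsilon\tau/k$ in $[0,\tau]$. Rounding down the optimal contributions loses at most $\varepsilon\tau$. It therefore suffices to find a strategy that obtains at least $r_p$ from each attacker $p$, whenever one exists.

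*Reformulation.* Put $y_t=1-x_t$. After subtracting her penalty, attacker $p$ receives $R_{p,t}y_t$ at target $t$, with $R_{p,t}>0$. The condition $D_{p,t}(x_t)\ge r_p$ becomes $y_t\le c_{p,t}$ for some $c_{p,t}\le1$. A best response has $y_t>0$, so we call $t$ an option of $p$ only if $c_{p,t}>0$.

The thresholds can be met exactly when some positive vector $u\in\mathbb R^k$ satisfies:

1. each $p$ has an option $t$ with $u_p\le\phi_{p,t}(u):=R_{p,t}\min\{c_{p,t},\ \min_{q\ne p}u_q/R_{q,t}\}$;
2. $\sum_ty_t(u)\ge m-1$, where $y_t(u)=\min\{1,\min_qu_q/R_{q,t}\}$.

For necessity, let $u_p$ be the best-response payoff of $p$. For sufficiency, note that at $y(u)$ the option in condition 1 is a best response and has $y_t(u)\le c_{p,t}$. Scaling $y(u)$ down until it sums to $m-1$ preserves both facts.

Give each attacker a fallback option with the constant bound $\phi=\frac14\min_{p,t}R_{p,t}$. A vector that uses a fallback violates condition 2, so the answer does not change. For any set $O$ of options, together with the fallbacks, the solutions of condition 1 are bounded above and closed under suprema. Hence there is a greatest solution $u(O)$. Condition 2 is monotone, so we only need $u(O)$ for the set of all options.

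*Removing ties.* With one option fixed for each attacker, condition 1 is a shortest-path system in multiplicative form. It has a positive solution exactly when all cycle products are at least $1$, and its greatest solution consists of path products.

Choose $\eta>0$ of polynomial bit length so that any two distinct products of at most $k$ coefficients, including the empty product, differ by a factor greater than $(1+\eta)^k$. Multiply every coefficient $R_{p,t}/R_{q,t}$ by $1+\eta$. The same choices of options remain feasible, and no cycle product equals $1$. Path products grow by a factor of at most $(1+\eta)^k$. So a choice that yields the greatest perturbed solution also yields the greatest original solution. We now work with the perturbed system.

*Locality.* Let $u=u(O)$. We claim that adding the option $(p,t)$ increases $u$ exactly when $\phi_{p,t}(u)>u_p$. If this inequality holds, we can raise $u_p$ alone. In particular, it holds for no option already available.

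Suppose that it also fails for the new option, but that some solution $u'$ has $\rho=\max_qu'_q/u_q>1$. Take $q$ attaining $\rho$, and let $\phi$ be the bound of its option under $u'$. Then $\phi(u)\le u_q$ and $\phi(u')\ge\rho u_q$. So the minimum in $\phi(u)$ is attained by a nonconstant term $a\,u_{q'}$, and
$$\rho u_q\le a\,u'_{q'}\le\rho a\,u_{q'}\le\rho u_q.$$
Thus $q'$ also attains $\rho$, and $u_q=a\,u_{q'}$. Repeating this step gives a cycle with product $1$, a contradiction.

The objective $\sum_pu_p(O)$ is therefore monotone in $O$, and whether an added option increases it depends only on $u(O)$. At most $k$ options determine $u(O)$. This is an LP-type problem of combinatorial dimension at most $k$. Clarkson's algorithm solves such a problem in an expected $O(k\log(km))$ rounds, each of which tests all options and solves a subproblem on $O(k^2)$ options (Clarkson 1995; Gärtner and Welzl 1996). Enumeration solves each subproblem in time $k^{O(k)}N^{O(1)}$. $\square$

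For independent types, the standard minimum-coverage argument applies (compare Kiekintveld et al. 2009; Gan et al. 2019). We include it only for comparison.

**Proposition 8.** *In a security SPG with optimistic attackers, one can decide in polynomial time whether the leader can obtain at least $r$ from every attacker.*

**Proof.** Extend all payoff functions affinely to $\mathbb R$, and define
$$c_t=\max\{0,D_t^{-1}(r)\},\qquad u_p=\max_tA_{p,t}(c_t),\qquad x_t(r)=\max\{0,\max_pA_{p,t}^{-1}(u_p)\}.$$
A strategy that meets the threshold holds each $p$ to a payoff of at most $u_p$, so it is at least $x(r)$ in every coordinate. Thus $\sum_tx_t(r)\le1$ is necessary.

Conversely, $x_t(r)\le c_t$, with equality at every target that attains some $u_p$. Such a target is a best response of $p$ at $x(r)$, and it gives the leader at least $r$. The sum $\sum_tx_t(r)$ is continuous, nondecreasing and unbounded in $r$. If it is at most $1$, increasing $r$ until it equals $1$ gives the required strategy. $\square$

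Taking $r=1$ shows that the gap problems of Theorems 2 and 3 are polynomial on security SPGs.

## 6 Conclusions and Future Works

We studied the single-guard games that motivate OLTPGs. With interdependent types, ETH implies that exact algorithms need an exponent linear in the number of attackers, and that no constant factor is achievable in fixed-parameter time. Target-independent penalties restore an approximation scheme for optimistic attackers. The gap problem also separates security OLTPGs from security SPGs, although OLTPGs and SPGs are both Poly-APX-complete in general.

Two questions remain. Because it uses Szemerédi's theorem, our proof gives no useful bound on how the best factor decays with $k$. We do not know whether security OLTPGs admit a factor $\omega(1)/k$ in fixed-parameter time. We also do not know whether the conclusion of Theorem 3 on fixed-parameter approximation follows from $\mathrm{FPT}\ne\mathrm{W}[1]$ alone.
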